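# A Constant-Factor Approximation for Location-Arc Routing with a Facility Limit and Hard Capacities of Bounded Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-cost location-arc routing on an undirected graph with unit demands. At most $p$ facilities may be opened, and facility $d$ may be assigned at most $b_d$ required edges. We give a polynomial-time algorithm that respects both restrictions exactly and whose approximation ratio is polynomial in $\beta$, the ratio of the largest to the smallest capacity. The guarantee is therefore constant when capacities are equal or of bounded ratio, for any required edges, any set-up costs and any $p$. Recent constant-factor algorithms for hard capacities place no limit on the number of open facilities. Our method uses cutting planes in aggregated edge variables, with inequalities that count open facilities without loss. Whether the dependence on $\beta$ can be removed remains open.

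**Key words:** Arc routing; location; hard capacities; approximation algorithms; valid inequalities.

## 1 Introduction

In a Location-Arc Routing Problem (LARP) one opens facilities and designs routes from them that traverse a given set of required edges. Fernández, Laporte and Rodríguez-Pereira [7] solved six such problems by branch-and-cut. Their most effective formulation aggregates all routes in two-index variables, but it does not accommodate capacities. For their MC-$p$-LARP-UD, which combines capacities with a limit $p$ on the number of facilities, they needed separate variables for each facility, and large gaps remained on graphs with 100 vertices. We ask whether this problem admits a guarantee independent of its size, and whether aggregated information is enough to obtain one.

Most approximation results concern node routing. Harks, König and Matuschke [11] obtained a constant factor for uncapacitated facilities. Carrasco Heine, Demleitner and Matuschke [4] obtained one that slightly exceeds facility capacities. For the related airport and railway problem [1], Salavatipour and Tian [13] gave a logarithmic factor. Split delivery from a fixed number of depots is treated in [14].

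The closest work is by Zhao and Xiao [16], building on their framework in [15]. They obtained constant factors with hard capacities for capacitated-cable facility location, and for location routing when every facility can fill a vehicle. Their algorithms may open any number of facilities. For fixed $p$ one can enumerate the open sets, but here $p$ is part of the input. The difficulty of combining hard capacities with a cardinality bound is familiar from capacitated $k$-median, where constant factors are known if either restriction is relaxed by $1+\varepsilon$ (see [6]).

A simple example shows the effect of the limit. Place at each vertex a facility of capacity $b$ and $b-1$ required pendant edges of cost zero. Without a limit the optimum is zero. To close even one facility, the spare capacity of $b$ vertices must be pooled, which is a $k$-MST problem with $k=b$. Nor does it suffice to put a price on facilities and run an existing algorithm, because that price is multiplied by the approximation ratio.

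Let $\beta=\lceil b_{\max}/b_{\min}\rceil$. Our main result is the following.

**Theorem 1.1** *There are an absolute constant $C$ and a polynomial-time algorithm that, for every feasible instance of the undirected unit-demand problem in Definition 2.1, returns a solution of cost at most $C\beta^{C}\,\mathrm{OPT}$. The solution opens at most $p$ facilities and exceeds no capacity.*

To our knowledge, no constant factor was known even for equal capacities and zero set-up costs. The benchmark capacities in [7] lie between $|R|/4$ and $3|R|/4$, where $R$ is the set of required edges, so they have $\beta\le3$.

The proof uses the cable algorithm and the decomposition lemma of [16], together with three new ingredients:

- We round a linear program for closing facilities along one tree. Only the cost is approximated, and the number of closures is met exactly.
- We bound the number of closures obtainable anywhere in the network by a linear function, whose total weight is paid for by closures that we can find.
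- We combine these two results into valid inequalities in aggregated edge variables, in which the number of facilities suffers no approximation loss.

Section 2 defines the problem and reduces it to moving load between facilities. Section 3 presents the linear program, Section 4 the valid inequalities, and Section 5 the cutting-plane algorithm. Conclusions follow in Section 6.

## 2 Capacitated location-arc routing

Let $G=(V,E)$ be a connected undirected graph with nonnegative integer edge costs $c$ and required edges $R\subseteq E$. Each potential facility $d\in D\subseteq V$ has a nonnegative integer set-up cost $f_d$ and a positive integer capacity $b_d$. We may assume $b_d\le|R|$.

**Definition 2.1** A solution opens at most $p$ facilities and assigns each required edge to an open facility, with at most $b_d$ edges assigned to $d$. Each open facility has a closed walk through it that traverses its assigned edges. The cost is the sum of the set-up costs and the lengths of the walks, and OPT denotes its minimum.

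Taking $f=0$ gives the objective and limit of the MC-$p$-LARP-UD. Taking $p=|D|$ gives those of the MC-LARP-UD.

**Remark 2.1** Capacity is consumed only by assigned edges, so a route may deadhead along other required edges. Constraint (15) of [7] counts deadheaded required edges too. Under that stricter convention even feasibility is NP-hard, so no approximation is possible unless P = NP. To see this, encode the numbers of a 3-Partition instance as required paths leaving a common center, and attach one facility per bin to the center by a non-required edge. A route that traverses the last edge of a path must traverse all of it.

### 2.1 Aggregated flows

Represent each required edge by a *client* at one of its ends. Represent facility $d$ by a new point attached to its vertex by an edge of length $f_d$. Let $P$ consist of these points, with shortest-path distances $c(u,v)$. Distinct points may be at distance zero. All trees and flows below are in the complete graph on $P$.

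We measure demand in units of $b_{\max}$, so that from now on
$$1/\beta\le b_d\le1 .$$
For a flow $\varphi$, with $\varphi_{uv}=-\varphi_{vu}$, define its *linear cost* and its *cable cost* by
$$L(\varphi)=\sum_{\{u,v\}}c(u,v)\,|\varphi_{uv}|,\qquad \|\varphi\|=\sum_{\{u,v\}}c(u,v)\,\lceil|\varphi_{uv}|\rceil .$$
The cable cost is subadditive. It bounds both $L(\varphi)$ and the length of the support of $\varphi$.

A *service flow* sends the demand of every client to the facilities within their capacities. Service flows, and the states and moves defined below, take values that are multiples of the demand of one client.

**Lemma 2.2** *Suppose that a tree $T$ contains every point where a flow $\varphi$ has nonzero net inflow. One can compute a flow with the same net inflows and cable cost at most $L(\varphi)+c(T)$.*

**Proof:** Let $\psi$ be the flow with the same net inflows on a separate copy of the edges of $T$. Then $\varphi-\psi$ is a circulation. By flow integrality, it can be rounded up or down on each edge to an integer circulation $\Phi-\Psi$, with $\Psi$ on the copy of $T$ and $L(\Phi)\le L(\varphi)$. Take $\Phi+(\psi-\Psi)$. Its first term has cable cost $L(\Phi)$, and its second term carries at most 1 on each edge of $T$. If the net inflows are multiples of one client's demand, so are its values. ■

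**Proposition 2.3**

*(a) Some service flow uses at most $p$ facilities and has cable cost at most OPT.*

*(b) A service flow $\varphi$ can be converted in polynomial time into routes that respect the capacities and use only facilities used by $\varphi$. Their cost, including set-up costs, is at most $42\beta\|\varphi\|+2c(R)$.*

**Proof:** (a) For each facility of an optimal solution, send its assigned demand along a spanning tree of its route and then along its pendant edge. Each edge of this tree carries at most 1. Add these flows and shortcut to $P$ if necessary; to avoid any loss in this step, we include the vertices of $G$ in $P$ as points without demand.

(b) We use tour partitioning in the manner of [10], treating each component of the support separately. Order its points along a path $H$ of length at most $2\|\varphi\|$. In this order, divide the clients into consecutive groups of demand $b_{\min}$. Divide the loads received by the facilities in the same way. The last group of each list may be smaller, and we pad these two groups with fictitious demand sent from one to the other.

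A path decomposition of $\varphi$, divided by $b_{\min}$, gives a fractional perfect matching between the two lists. Hence there is a perfect matching in which the distances between matched groups total at most $\beta L(\varphi)+c(H)$.

In a load group, every facility other than the first and the last has its whole load in that group. Give all their loads to one of them. This is feasible because the total is at most $b_{\min}$.

At most three facilities now remain in each load group. Each of them traverses twice the two matched subpaths of $H$ and a shortest link between them. The total length is at most
$$6\bigl(\beta L(\varphi)+3c(H)\bigr)\le42\beta\|\varphi\|.$$
The pendant edges in these walks pay for the set-up costs. Traversing each required edge out and back from its client adds $2c(R)$. ■

### 2.2 Moves

A *state* is a load vector $s$ with $0\le s\le b$. Facility $d$ is *open* if $s_d>0$. Put $a_d=b_d-s_d$ if $d$ is open, and $a_d=0$ otherwise.

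A *move* from $s$ is a flow $\varphi$ that is conserved outside $D$ and whose net inflows turn $s$ into another state $s'$. We use the following notation:

- $\operatorname{ch}(\varphi)=\{d:s'_d\ne s_d\}$ is the set of changed facilities.
- The *saving* $\sigma(\varphi)$ is the number of facilities open in $s$ minus the number open in $s'$.
- The *span* $\operatorname{sp}(\varphi)$ is the larger of $\|\varphi\|$ and the length of a shortest tree containing $\operatorname{ch}(\varphi)$.

The components of the support of a move are themselves moves, and their costs and savings add up. A move with connected support has span $\|\varphi\|$. Moves with disjoint changed sets can be applied together.

A path decomposition of a move yields *transfers* $g_{dd'}\ge0$, from facilities that lose load to facilities that gain load. They satisfy $\sum c(d,d')g_{dd'}\le\|\varphi\|$.

Below, $\operatorname{poly}(\beta)$ denotes a quantity bounded by a fixed polynomial in $\beta$.

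**Theorem 2.4** *Suppose that some move from a given state saves at least $t$. In polynomial time one can find such a move whose cable cost is at most $\operatorname{poly}(\beta)$ times the minimum.*

### 2.3 Known results and the reduction

For $r\in P$, call $(x,z)$ *$r$-connected* if $x\ge0$ is an edge vector, $z\in[0,1]^P$, and $x(\delta(W))\ge z_v$ whenever $v\in W\subseteq P\setminus\{r\}$. Here $\delta(W)$ is the cut of $W$. We use four known results.

**(K1)** [16, main result] A service flow of cable cost at most $\Gamma=2^{33}$ times the minimum can be computed in polynomial time. The number of facilities it uses is unrestricted.

**(K2)** [16, Lemma 3] Given an edge vector $x\ge0$ and $\varepsilon>0$, one can in polynomial time partition $P$ into sets $S_i$, arrange these sets in a rooted tree, and find a spanning tree $T_i$ within each $S_i$, with the following properties. If the *region* $P_i$ is the union of $S_i$ and its descendants, then
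$$x(\delta(P_i))<\varepsilon\ \text{ for all } i,\qquad \sum_i c(T_i)\le 2c(x)/\varepsilon .$$

**(K3)** [8]; see also [5]. Given prizes $\pi\ge0$, one can in polynomial time find a tree $U\ni r$ such that, for every $r$-connected $(x,z)$,
$$\pi(U)-c(U)/2\ \ge\ \sum_v\pi_vz_v-c(x).$$
In particular, the points with $z_v=1$ can be joined to $r$ by a tree of length at most $2c(x)$.

**(K4)** [9]; see [16, Lemma 2]. Consider a 0/1 polytope and an oracle that, for each query point, either stops with success or returns a violated valid inequality whose size is polynomially bounded in the instance. After polynomially many queries, the ellipsoid method either reaches success or proves the polytope empty.

**Proof of Theorem 1.1 from Theorem 2.4:** Let $\varphi^*$ be the flow of Proposition 2.3(a). By (K1), compute a service flow $\varphi^0$ with $\|\varphi^0\|\le\Gamma\,\mathrm{OPT}$. Suppose that it uses $p+t$ facilities. If $t>0$, then $\varphi^*-\varphi^0$ is a move from its state that saves at least $t$ and costs at most $(\Gamma+1)\mathrm{OPT}$. In that case add the move of Theorem 2.4 to $\varphi^0$. Now apply Proposition 2.3(b) and use $c(R)\le\mathrm{OPT}$. ■

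The rest of the paper proves Theorem 2.4. The results of Sections 3 and 4 also apply to any subset of the points, and to any subset of the facilities, the other facilities being treated as ordinary points.

## 3 A linear programming formulation for moves of small span

We begin with a standard consequence of (K3).

**Lemma 3.1** *Let $(x,z)$ be $r$-connected with $c(x)\le B$, and let all points be within distance $B>0$ of $r$. For prizes $\pi\ge0$, put $\Pi=\sum_v\pi_vz_v$. One can find a tree through $r$ of length at most $17B$ and prize at least $\Pi/2$.*

**Proof:** Assume $\Pi>0$, and apply (K3) with prizes $\theta\pi$, where $\theta=4B/\Pi$. This gives $\theta\pi(U)\ge3B+c(U)/2$. If $c(U)\le8B$, return $U$.

Otherwise cut a tour of $U$ into at most $c(U)/(4B)$ paths of length at most $16B$. The best path has prize at least $4B\pi(U)/c(U)\ge2B/\theta=\Pi/2$. Join it to $r$. ■

Fix a state $s$, a point $r$, an integer $t$ and a budget $B>0$. Discard all points farther than $B$ from $r$, and put $\gamma_{dd'}=(1/b_d-1/b_{d'})^+\le\beta$. The program $\mathrm{LP}(r,t,B)$ asks for $x$, $z$ and $g\ge0$ such that

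$$(x,z)\text{ is $r$-connected},\qquad c(x)\le B,\qquad \sum c(d,d')g_{dd'}\le B, \tag{1}$$

$$\sum_{d'}g_{dd'}\le z_ds_d,\qquad \sum_{d'}g_{d'd}\le z_d(b_d-s_d)\qquad d\in D, \tag{2}$$

$$\sum_d z_d\,a_d/b_d+\sum\gamma_{dd'}g_{dd'}\ge t. \tag{3}$$

We call the left-hand side of (3) the *gain*.

Consider a move $\varphi$ with saving at least $t$, span at most $B$ and $r\in\operatorname{ch}(\varphi)$. It gives a feasible solution: let $z$ indicate $\operatorname{ch}(\varphi)$, let $x$ indicate a shortest tree containing that set, and let $g$ be its transfers. Inequality (3) holds because
$$\sigma(\varphi)\le\sum_{d\in\operatorname{ch}(\varphi)}\frac{a_d+s_d-s'_d}{b_d}\le\sum_{d\in\operatorname{ch}(\varphi)}\frac{a_d}{b_d}+\sum\gamma_{dd'}g_{dd'}.$$

As in [2], the rounding treats large and small variables differently. The gain due to large variables is kept exactly. Part of the gain due to small variables is lost, and we recover it by scaling those variables up.

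**Proposition 3.2** *There is $\alpha=O(\beta^2)$, with $\alpha\ge1$, for which the following holds. A solution of $\mathrm{LP}(r,t,B)$ can be rounded in polynomial time to a move with saving at least $t$ and span at most $\alpha B/2$. The move changes only facilities with $z_d>0$, and a tree certifying its span is also produced.*

**Proof:** Ignore facilities with $z_d=0$, and delete transfers with $\gamma_{dd'}=0$. Put $\eta=1/(6\beta)$. Call $d$ *frequent* if $z_d\ge\eta$, and *rare* otherwise.

*Step 1: deleting inconvenient transfers.* Delete all transfers into rare open facilities. Also delete all transfers out of rare facilities with $s_d<b_d/2$. By (2), the amount deleted is at most $2\sum_{\text{rare}}z_da_d$. The gain therefore falls by at most $2\beta\sum_{\text{rare}}z_da_d/b_d$.

The *hub* of a remaining transfer is its end with the larger $z$-value, with ties broken arbitrarily. For a rare facility $d$, put
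$$\pi_d=\frac{a_d}{b_d}+\frac1{2z_d}\sum_{\text{hub }d}\gamma g,\qquad \ell_d=\frac1{z_d}\sum_{\text{hub }d}c\,g,$$
where both sums run over the transfers with hub $d$. By (1) and (2), $\ell_d\le2B$ and $\sum_{\text{rare}} z_d\ell_d\le B$. Set
$$\Pi=\sum_{\text{rare}}z_d\pi_d,\qquad F=\sum_{\text{frequent}}a_d/b_d+\sum_{\text{frequent hub}}\gamma g .$$
Since $1+2\beta\le3\beta$, inequality (3) implies
$$t\le F+3\beta\Pi. \tag{4}$$

*Step 2: choosing a tree.* Attach to each rare $d$ a new leaf at distance $\ell_d$ with prize $\pi_d$. Give the leaf the $z$-value $z_d$ and its edge the $x$-value $z_d$, and give the original points $z$-value zero. After division by $\eta$, this pair is $r$-connected and has cost at most $2B/\eta$. All points are within $3B$ of $r$.

Lemma 3.1 now gives a tree of length $O(\beta B)$ with prize at least $\Pi/(2\eta)=3\beta\Pi$. Let $W$ be the set of rare facilities whose leaves it reaches. Then $\pi(W)\ge3\beta\Pi$ and $\sum_{d\in W}\ell_d=O(\beta B)$.

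By (K3), the frequent facilities can be joined to $r$ at cost at most $2B/\eta$. We obtain a tree $U$ of length $O(\beta B)$ that contains $r$, $W$ and all frequent facilities. Call the facilities in these last two sets *inner*.

*Step 3: scaling the transfers.* Put $\hat g=g$ on transfers with a frequent hub, $\hat g=g/(2z_d)$ on transfers with hub $d\in W$, and $\hat g=0$ elsewhere.

Under $\hat g$, facility $d$ sends at most $s_d$ and receives at most $b_d-s_d$. For frequent $d$ this follows from (2). For rare $d$, the transfers with a frequent hub use at most a fraction $z_d\le1/2$ of either bound. The other transfers are multiplied by at most $1/(2z_d)$, so they use at most the other half.

Moreover, $\sum c\hat g=O(\beta B)$, and (4) gives
$$\sum_{\text{inner}}a_d/b_d+\sum\gamma\hat g\ge t. \tag{5}$$

Let $\hat s$ be the resulting loads. Call a facility *outer* if it is not inner and meets a positive transfer of $\hat g$. Every such transfer has an inner end. By Step 1, an outer facility is either closed and only receives load, or has $s_d\ge b_d/2$ and only sends load.

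Let $I$ be the set of inner and outer facilities. Put $w_d=s_d$ for open outer facilities, and $w_d=b_d$ for the rest of $I$. Let $y_d=\hat s_d/w_d\in[0,1]$, and let $y^0_d$ indicate that $d$ is open in $s$.

For inner $d$ we have $y^0_d-y_d=(a_d+s_d-\hat s_d)/b_d$. For outer $d$ we have $y^0_d-y_d\ge(s_d-\hat s_d)/b_d$. Thus (5) gives
$$y(I)\le y^0(I)-t. \tag{6}$$
Let $h_d\le B$ be the distance from $d$ to $U$. Since $w_d\ge1/(2\beta)$,
$$\sum_{d\in I}h_d|y_d-y^0_d|\le2\beta\sum c\hat g=O(\beta^2B). \tag{7}$$
The left-hand side of (7) is affine in $y\in[0,1]^I$, because $y^0$ is binary.

*Step 4: rounding along the tree.* We use the floating-variable method of [3]. Order $I$ along a tour of $U$, placing each facility at its nearest point of $U$.

While at least four variables are fractional, take the first four. Replace them by a vertex of the polytope in $[0,1]^4$ on which $y(I)$, $\sum w_dy_d$ and the left-hand side of (7) are unchanged. At least one of the four becomes integral.

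At most three fractional variables remain. If their sum is $u$, set the $\lceil u\rceil$ of them with the largest $w_d$ to 1, and the others to 0. Call the resulting vector $Y$, and let $y$ again denote the vector before rounding. Then
$$Y(I)\le y^0(I)-t,\qquad \sum w_dY_d\ge\sum w_dy_d,\qquad \sum h_d|Y_d-y^0_d|=O(\beta^2B).$$

Every prefix sum of $w_d(Y_d-y_d)$ has absolute value at most 3. Indeed, the weighted sum over a prefix does not change until that prefix contains at most three fractional variables.

Give facility $d$ the load $w_dY_d$. The total exceeds the original total by at most 3. Remove the excess from facilities with $w_dY_d>s_d$, without going below $s_d$, and call the resulting state $s'$. It has at least $t$ fewer open facilities than $s$.

An outer facility with $Y_d=y^0_d$ keeps its load. Hence the changed facilities lie on a tree of length $O(\beta^2B)$.

Finally, we construct a flow from $s$ to $s'$ in four parts:

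1. Use $\hat g$, at linear cost $O(\beta B)$.
2. Carry each difference $w_d(Y_d-y_d)$ between $d$ and $U$, at cost at most $\sum h_d(|Y_d-y_d^0|+|y_d-y_d^0|)$.
3. Balance these differences along the tour, at cost at most $6c(U)$.
4. Correct the excess, at cost at most $6B$.

The total linear cost is $O(\beta^2B)$, and Lemma 2.2 completes the proof. ■

**Corollary 3.3** *For every $t$ for which a move with saving at least $t$ exists, one can find such a move with certified span at most $\alpha$ times the minimum. Consequently, given $\Lambda>0$, one can find a move $\varphi=\operatorname{best}(s)$ such that every move $\psi$ from $s$ satisfies*
$$\Lambda\sigma(\varphi)-2\|\varphi\|\ \ge\ \Lambda\sigma(\psi)-2\alpha\operatorname{sp}(\psi). \tag{8}$$

**Proof:** For $t\le0$ use the zero move. Otherwise start with $B=1/\alpha$, and double $B$ until $\mathrm{LP}(r,t,B)$ is feasible for some $r$. Then apply Proposition 3.2. Spans are integers, so success at the initial budget gives span zero. For (8), take the best of the resulting moves over $t=0,\dots,|D|$. ■

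## 4 Valid inequalities

### 4.1 An upper bound on all savings

A cheap move may consist of many distant components and so have a large span. The next proposition controls such moves.

**Proposition 4.1** *There is $K=O(\beta^5)$ with the following property. Given a state and $\ell>0$, one can compute in polynomial time a family $\mathcal G$ of moves and weights $m\ge0$ on $D$ such that:*

*(a) the moves in $\mathcal G$ have disjoint changed sets, saving at least 1, and span at most $K\ell$;*

*(b) $m(D)\le128\beta^2|\mathcal G|$;*

*(c) every move $\varphi$ satisfies $\sigma(\varphi)\le m(\operatorname{ch}(\varphi))+7\beta\|\varphi\|/\ell$.*

**Proof:** Put $\ell_0=4\beta^2\ell$. Compute a maximum-weight matching between open facilities $d$ and closed facilities $d'$, with weights $b_{d'}-b_d-c(d,d')/\ell_0$. Let $\rho\ge0$ be an optimal dual solution. Thus $\rho_d+\rho_{d'}$ is at least the weight of each pair, equality holds on matched pairs, and $\rho$ vanishes on unmatched facilities.

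Give $d$ the *value* $v_d=\rho_d+a_d$. An *item* is a matched pair or an unmatched facility, and its value is the sum of the values of its members.

*Claim 1. Every move satisfies $\sigma(\varphi)\le\beta\,v(\operatorname{ch}(\varphi))+\|\varphi\|/(4\ell)$.*

Let $g$ be its transfers, $C$ the set of facilities it closes, and $N$ the set it opens. For $d\in C$ and $d'\in N$, put $u_{dd'}=g_{dd'}/\max\{b_d,b_{d'}\}$. This is a fractional matching with $\sum c\,u\le\beta\|\varphi\|$. In particular,
$$\sigma(\varphi)=|C|-|N|\le\sum_{d\in C}\Bigl(1-\sum_{d'\in N}u_{dd'}\Bigr).$$
The entire load of each $d\in C$ is transferred, so
$$b_d\Bigl(1-\sum_{d'\in N}u_{dd'}\Bigr)=a_d+\sum_{d'\notin N}g_{dd'}+\sum_{d'\in N}u_{dd'}(b_{d'}-b_d)^+ .$$
Sum this over $C$. A facility $d'\notin N$ that receives load is open, lies outside $C$, and receives at most $a_{d'}$. The first two terms therefore total at most $a(\operatorname{ch}(\varphi))$. By dual feasibility, the last term totals at most $\rho(\operatorname{ch}(\varphi))+\beta\|\varphi\|/\ell_0$. The claim follows from $1/b_d\le\beta$.

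*Claim 2. Suppose that a tree of length $\lambda$ meets every item in a family of total value at least 2. Then one can find a move with saving 1 and span at most $\lambda+5\ell_0$ that changes only members of these items.*

Discard the items of value zero, so that each remaining item has an open facility $d$. Its *room* is $b_{d'}-s_d$ if it is a pair $(d,d')$, and $b_d-s_d$ otherwise. The room lies between the value of the item and 1. For a pair, $c(d,d')$ is at most $\ell_0$ times the room.

Set one item aside, and let $d_0$ be its open facility. The other items have total room at least 1. Choose a minimal subfamily of them with room at least $s_{d_0}$. Its total room is at most 2.

In each chosen pair, move the load of $d$ to $d'$. This costs at most $2\ell_0$ in total. Then distribute the load of $d_0$ into the available room, using the tree and the edges of the pairs involved. These form a connected graph of length at most $\lambda+3\ell_0$, and the amount distributed is at most 1. This proves the claim.

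*Construction.* Put $\ell_1=\ell+5\ell_0$ and $\lambda_0=(\alpha+1)\ell_1$. We build two families of moves, all from the given state.

For the first family $\mathcal G_1$, repeatedly apply Corollary 3.3 with $t=1$ to the facilities not changed by previously accepted moves. Accept the result as long as its certified span is at most $\alpha\ell_1$. Choose one changed facility of each accepted move as its *anchor*. On termination:

(∗) Every move with positive saving and span at most $\ell_1$ changes a facility within distance $\alpha\ell_1$ of an anchor.

For the second family $\mathcal G_2$, start with all items unmarked and process the anchors in turn. For anchor $r$, maximize $\sum_{d\text{ unmarked}}v_dz_d$ over $r$-connected pairs $(x,z)$ with $c(x)\le\lambda_0$, using only points within $\lambda_0$ of $r$.

While the maximum is at least $1/(4\beta)$, perform the following round. Use Lemma 3.1 to find a tree through $r$ of length at most $17\lambda_0$ and unmarked value at least $1/(8\beta)$. Mark items met by this tree, one at a time, until the newly marked value reaches $1/(8\beta)$. A round marks at least one item and value at most 2.

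Each batch of $16\beta$ rounds at the same anchor marks value at least 2. By Claim 2, it gives a move of span at most $272\beta\lambda_0+5\ell_0=O(\beta^5\ell)$. These moves form $\mathcal G_2$, and their changed sets are disjoint.

Each anchor has at most one incomplete batch, so the total marked value is at most $32\beta(|\mathcal G_1|+|\mathcal G_2|)$. Let $\mathcal G$ be the larger of the two families.Put $m_d=2\beta v_d$ on marked facilities and $m_d=0$ elsewhere. Then (a) and (b) hold.

*Proof of (c).* By the stopping rule, every tree of length at most $\lambda_0$ through an anchor has unmarked value less than $1/(4\beta)$.

It follows that every tree of length at most $\ell$ has unmarked value less than 2. Indeed, suppose its total value is at least 2. By Claim 2 and (∗), it is within distance $\ell_0+\alpha\ell_1$ of an anchor. It then extends to a tree of length at most $\lambda_0$ through that anchor.

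It suffices to prove (c) for a move with connected support and $\sigma(\varphi)\ge1$. There are two cases.

- If $\|\varphi\|>\ell$, cut a tour of its support into at most $3\|\varphi\|/\ell$ paths of length at most $\ell$. The unmarked value of $\operatorname{ch}(\varphi)$ is at most $6\|\varphi\|/\ell$, and Claim 1 gives (c).
- If $\|\varphi\|\le\ell$, then by (∗) the unmarked value of $\operatorname{ch}(\varphi)$ is less than $1/(4\beta)$. Claim 1 gives $\sigma(\varphi)\le m(\operatorname{ch}(\varphi))/2+1/2$. Since $\sigma(\varphi)\ge1$, this implies $\sigma(\varphi)\le m(\operatorname{ch}(\varphi))$. ■

### 4.2 An inequality for one region

We now combine the two algorithms. In the next inequality, savings have the same coefficient on both sides. A competing move is allowed an extra term for the facilities it changes outside a given tree. Our move earns a fixed fraction of the total of these allowances.

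**Proposition 4.2** *There is $A=\operatorname{poly}(\beta)$ with the following property. Given a state $s$, a tree $T$ and $\Lambda>0$, one can compute in polynomial time a move $\varphi$ and weights $\mu\ge0$ on $D$, vanishing on $T$, such that every move $\psi$ from $s$ satisfies*
$$\Lambda\sigma(\psi)-A\bigl(\|\psi\|+c(T)\bigr)-\mu(\operatorname{ch}(\psi))\ \le\ \Lambda\sigma(\varphi)-\|\varphi\|-\mu(D)/A. \tag{9}$$

**Proof:** Set
$$\lambda=\frac{\Lambda}{24\alpha^2},\qquad \ell=\frac{\lambda}{K},\qquad K'=\frac{7\beta\Lambda}{\ell}=168\alpha^2\beta K,\qquad A=384\beta^2(K'+2).$$
Apply Proposition 4.1 with this $\ell$ to the facilities outside $T$. Let $\mathcal G$ and $m$ be the output, and put $N=|\mathcal G|$.

For the analysis, write $\psi=\psi'+\psi''$, where $\psi'$ consists of the components that meet $T$. Put $H=\|\psi\|+c(T)$. Then
$$\operatorname{sp}(\psi')\le H,\qquad \sigma(\psi'')^+\le m(\operatorname{ch}(\psi))+K'\|\psi\|/\Lambda. \tag{10}$$
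We distinguish three cases. Neither the case nor the output depends on $\psi$.

**Case 1: $N\ge4$.** Apply all moves of $\mathcal G$, reaching a state $s_1$, and then apply $\operatorname{best}(s_1)$. Let $\varphi$ be the combined move.

The moves of $\mathcal G$ may interfere with $\psi'$, so we define weights $\nu$ that measure this interference. Each $\xi\in\mathcal G$ gives a solution of (1)–(3) with some gain $\Theta_\xi\ge1$. For $d\in\operatorname{ch}(\xi)$, let $\nu_d$ be the sum of the terms of this gain that involve $d$, divided by $\Theta_\xi$. Put $\nu_d=0$ for all other facilities.

Each term involves at most two facilities, so $\nu(D)\le2N$. If we delete a set $X\subseteq\operatorname{ch}(\xi)$ and its transfers, the remaining gain is at least $\Theta_\xi(1-\nu(X))^+\ge1-\nu(X)$.

Let $\mathcal G'$ consist of the moves of $\mathcal G$ whose changed sets meet $\operatorname{ch}(\psi')$. Let $Z$ be the union of their changed sets and $\operatorname{ch}(\psi')$. It lies on a tree of length at most $B=H+N\lambda$.

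Let $z$ indicate $Z$. Use the transfers of $\psi'$, together with those transfers of $\mathcal G'$ that avoid $\operatorname{ch}(\psi')$. This satisfies (1) and (2), with gain at least $\sigma(\psi')+|\mathcal G'|-\nu(\operatorname{ch}(\psi))$. Proposition 3.2 therefore gives a move $\chi$ from $s$ with
$$\operatorname{ch}(\chi)\subseteq Z,\qquad \|\chi\|\le\alpha B,\qquad \sigma(\chi)\ge\sigma(\psi')+|\mathcal G'|-\nu(\operatorname{ch}(\psi))-1 .$$
If $Z$ is empty, take $\chi=0$.

The moves in $\mathcal G\setminus\mathcal G'$ change no facility of $Z$. Hence $\chi-\sum_{\xi\in\mathcal G'}\xi$ is a move from $s_1$, and its span is at most $2\alpha B$. Measured from $s$, the state it reaches saves at least $\sigma(\psi')+N-1-\nu(\operatorname{ch}(\psi))$. By (8),
$$\begin{aligned}\Lambda\sigma(\varphi)-2\|\varphi\|&\ge\Lambda\bigl(\sigma(\psi')+N-1-\nu(\operatorname{ch}(\psi))\bigr)-4\alpha^2B-2N\lambda\\&\ge\Lambda\sigma(\psi')-\Lambda\nu(\operatorname{ch}(\psi))-4\alpha^2H+\Lambda N/2 .\end{aligned}$$
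The last step uses $N-1\ge3N/4$ and $6\alpha^2\lambda=\Lambda/4$.

Take $\mu=\Lambda(m+\nu)$. Then $\mu(D)\le130\beta^2\Lambda N\le A\Lambda N/2$, and (10) yields (9).

In the remaining cases $N\le3$, so $m(D)\le384\beta^2$. Let $\varphi_1=\operatorname{best}(s)$. By (8),
$$\Lambda\sigma(\varphi_1)-2\|\varphi_1\|\ge\Lambda\sigma(\psi')-2\alpha H. \tag{11}$$
Apply Proposition 4.1 a second time, with the same $\ell$, to the state reached by $\varphi_1$ and to all facilities.

**Case 2: the second application returns a move $\xi$.** Take $\varphi=\varphi_1+\xi$ and $\mu=\Lambda m$. We have $\Lambda\sigma(\xi)-\|\xi\|\ge\Lambda/2\ge\mu(D)/A$. Now (10) and (11) give (9).

**Case 3: the second application returns no move.** Its weights are then zero. Applying its inequality (c) to the move $\psi-\varphi_1$ gives
$$\Lambda\bigl(\sigma(\psi)-\sigma(\varphi_1)\bigr)\le K'\bigl(\|\psi\|+\|\varphi_1\|\bigr). \tag{12}$$
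Consider
$$\Omega=\Lambda\bigl(\sigma(\psi)-\sigma(\varphi_1)\bigr)+2\|\varphi_1\|-2\alpha H-K'\|\psi\| .$$
By (11), $\Omega\le\Lambda\sigma(\psi'')$. By (12), $\Omega\le(K'+2)\|\varphi_1\|$.

Put $\theta=\min\{\Lambda,(K'+2)\|\varphi_1\|\}$. Since $\sigma(\psi'')$ is an integer, these two bounds and (10) imply
$$\Omega\le\theta\,\sigma(\psi'')^+\le\theta\, m(\operatorname{ch}(\psi))+K'\|\psi\| .$$
Take $\varphi=\varphi_1$ and $\mu=\theta m$. Then $\mu(D)/A\le\|\varphi_1\|$, and (9) follows. ■

## 5 Cutting-plane algorithm

Fix an initial state, a target $t\ge1$ and a budget $B>0$. Let $\mathcal P_B$ be the convex hull of the incidence vectors of the supports of all moves with saving at least $t$ and cable cost at most $B$. It has one variable per pair of points, with no index for the serving facility. Put
$$\varepsilon=\frac1{2(2A+1)},\qquad A'=A\Bigl(1+\frac2\varepsilon\Bigr)=\operatorname{poly}(\beta).$$

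### 5.1 Separation

The region-by-region comparison below follows the proof of [16, Lemma 4]. The terms in $\Lambda$ and $\mu$ are new.

**Proposition 5.1** *Given $\Lambda>0$, one can in polynomial time either prove that $\mathcal P_B$ is empty or find a move $\varphi$ with*
$$\Lambda\bigl(t-\sigma(\varphi)\bigr)+\|\varphi\|/2\le A'B. \tag{13}$$

**Proof:** We describe an oracle for (K4). If the query $x$ violates $0\le x\le1$ or $c(x)\le B$, return that inequality.

Otherwise apply (K2), and process the regions from the leaves to the root. For region $P_i$, apply Proposition 4.2 to its points, its current loads and the tree $T_i$. Let $\varphi_i$ and $\mu_i$ be the output, and perform the move $\varphi_i$. Put
$$\varphi=\sum_i\varphi_i,\qquad q_i=\|\varphi_i\|+\mu_i(P_i)/A .$$
We claim that the following inequality in the variables $\bar x$ is valid for $\mathcal P_B$:
$$\begin{aligned}\Lambda\bigl(t-\sigma(\varphi)\bigr)+\sum_iq_i\ \le\ &A\Bigl(B+\sum_ic(T_i)\Bigr)+(A+1)\sum_iq_i\,\bar x(\delta(P_i))\\&+\sum_i\ \sum_{j\text{ child of }i}\mu_i(P_j)\,\bar x(\delta(P_j)).\end{aligned} \tag{14}$$

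Let $\bar x$ indicate the support of a move $\psi^0$ with $\sigma(\psi^0)\ge t$ and $\|\psi^0\|\le B$. Call a region *crossed* if $\bar x(\delta(P_i))\ge1$, and *isolated* otherwise. We maintain a move $\psi$ from the current state, starting with $\psi^0$.

- If $P_i$ is crossed, replace $\psi$ by $\psi-\varphi_i$. This leads from the new state to the same final state as before.
- If $P_i$ is isolated, then $\psi$ has no flow across its boundary, because every earlier region is contained in $P_i$ or disjoint from it. Let $\psi_i$ be the restriction of $\psi$ to $P_i$, and replace $\psi$ by $\psi-\psi_i$. This is a move from the new state, since $\varphi_i$ changes nothing outside $P_i$.

The root is isolated, so $\psi=0$ at the end. Tracking costs and savings gives
$$\sum_{\text{isolated}}\|\psi_i\|\le B+\sum_{\text{crossed}}q_i,\qquad \sum_{\text{isolated}}\sigma(\psi_i)+\sum_{\text{crossed}}\sigma(\varphi_i)=\sigma(\psi^0)\ge t. \tag{15}$$

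Suppose that a child $P_j$ of an isolated region $P_i$ is also isolated. After $P_j$ is processed, $\psi$ has no flow incident with it. This remains true until $P_i$ is processed, so $\psi_i$ changes no facility of $P_j$. Since $\mu_i$ vanishes on $S_i$,
$$\mu_i(\operatorname{ch}(\psi_i))\le\sum_{j\text{ child of }i}\mu_i(P_j)\,\bar x(\delta(P_j)). \tag{16}$$
Sum (9), applied to $\psi_i$, over the isolated regions. Substitute (15) and (16), and add $\sum_{\text{crossed}}q_i$ to both sides. This proves (14).

If the query $x$ violates (14), return that inequality. Its encoding length is polynomially bounded independently of $x$. Indeed, its coefficients depend on $x$ only through the regions and trees, and all states have bounded encoding length.

If $x$ satisfies (14), use (K2) and $\mu_i(P_i)\le Aq_i$. The right-hand side of (14) is then at most
$$A(B+2B/\varepsilon)+(2A+1)\varepsilon\sum_iq_i=A'B+\tfrac12\sum_iq_i .$$
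Since $\|\varphi\|\le\sum_iq_i$, inequality (13) holds and the oracle stops with success. ■

### 5.2 Meeting the facility limit

It remains to remove the multiplier. As is usual in Lagrangian methods [5, 12], we find solutions on both sides of the target. Proposition 4.1 then supplies the missing closures.

**Proof of Theorem 2.4:** For a given $B$, we either prove that $\mathcal P_B$ is empty or find a move with saving at least $t$ and cost at most $\operatorname{poly}(\beta)B$.

Apply Proposition 5.1 with $\Lambda=2A'B,\ A'B,\ A'B/2,\dots$, until $\Lambda\le B/|D|$. Suppose that none of these calls proves emptiness.

By (13) and the integrality of savings, the first move saves at least $t$. If the last move also does, its cost is at most $2A'B+2B$ and we return it.

Otherwise, two consecutive multipliers $2\Lambda$ and $\Lambda$ give moves $\varphi^+$ and $\varphi^-$ with $\sigma(\varphi^+)\ge t>\sigma(\varphi^-)$. Put
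$$k=t-\sigma(\varphi^-),\qquad \Delta=\sigma(\varphi^+)-\sigma(\varphi^-)\ge k .$$
Inequality (13) gives
$$\|\varphi^-\|\le2A'B,\qquad \Lambda k\le A'B,\qquad \|\varphi^+\|\le2A'B+4\Lambda\Delta .$$

If $\Delta\le256\beta^2k$, return $\varphi^+$. Its cost is $O(\beta^2A'B)$.

Otherwise, consider the state reached by $\varphi^-$. From this state, the move $\varphi^+-\varphi^-$ saves $\Delta$ and costs at most $J=4A'B+4\Lambda\Delta$. Apply Proposition 4.1 there with $\ell=14\beta J/\Delta$. Parts (b) and (c) give
$$\Delta\le128\beta^2|\mathcal G|+\Delta/2,$$
and hence $|\mathcal G|>k$.

Return $\varphi^-$ together with $k$ moves of $\mathcal G$. The saving is at least $t$, and the added cost is at most
$$kK\ell=14\beta K\,\frac{kJ}{\Delta}\le14\beta K\,(4A'B+4\Lambda k)\le112\beta KA'B .$$

Finally, start with $B$ so small that the resulting cost bound is below 1, and double $B$ whenever emptiness is proved. Success at the initial budget gives cost zero, because cable costs are integers. Otherwise, the first successful budget is less than twice the optimum. There are polynomially many budgets and multipliers, so the running time is polynomial. ■

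This completes the proof of Theorem 1.1. It has two consequences for instances with arbitrary capacities.

**Corollary 5.2** *For any feasible instance of Definition 2.1, each of the following can be computed in polynomial time.*

*(a) A feasible solution whose cost is at most $C\beta_X^C\operatorname{cost}(X)$ for every feasible solution $X$. Here $\beta_X$ is the largest load in $X$ divided by the smallest capacity opened by $X$, rounded up.*

*(b) For $0<\tau\le1$, a solution with at most $p$ facilities and cost $\operatorname{poly}(1/\tau)\,\mathrm{OPT}$, in which facility $d$ is assigned at most $\max\{b_d,\lceil\tau b_{\max}\rceil\}$ edges. Capacities are here in their original units.*

**Proof:** For (a), try every value of the largest load and of the smallest open capacity. Delete the facilities below that capacity, truncate the other capacities at that load, and apply Theorem 1.1 whenever the instance remains feasible. Keep the cheapest solution. For (b), raise all smaller capacities to $\lceil\tau b_{\max}\rceil$ and apply Theorem 1.1. ■

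## 6 Conclusions

When capacities have bounded ratio, undirected unit-demand location-arc routing admits a constant-factor approximation that respects both the capacities and the facility limit. Aggregated flows suffice for this purpose, and individual routes are needed only in the last step. The constant is very large, so the result settles approximability in this regime and is not meant to compete with branch-and-cut on benchmark instances.

We have not obtained a constant factor for arbitrary capacities, and the cable bound cannot give one. Put $\beta$ facilities of capacity one at distance 1 from $\beta$ coincident zero-cost required edges, and add a prohibitively expensive facility of capacity $\beta$. The cable cost is 1, whereas the optimal routes cost $2\beta$. Removing the dependence on $\beta$ therefore requires a stronger relaxation, even without a facility limit.
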